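\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}

\title{Multilevel Convex Optimization under Pointwise Spectral Bounds:\\ Gaussian and Fixed Coarse Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For quadratic objectives, the eigenvalues of the Hessian determine what a multilevel method can gain, whether its coarse space is chosen optimally or at random. We ask what remains true for a convex function whose Hessian eigenvalues are constrained at each point while its eigenvectors move freely.

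For Gaussian coarse spaces the quadratic theory survives. Suppose that $\tr[H(H+\rho I)^{-1}]\le d$ for every Hessian $H$. Then exact minimization over a random coarse space of dimension $d+O(\sqrt{d\log d})$ does, with high probability, at least as well as the optimal value of the full-dimensional proximal problem with parameter $\rho$. The leading term $d$ is sharp. For strongly convex objectives, this gives global linear and accelerated bounds on the number of coarse corrections that involve neither the largest eigenvalues nor a Lipschitz constant of the Hessian.

For a fixed coarse space and gradient steps of size $1/L$ the quadratic theory fails. Suppose that the $j$th smallest eigenvalue always lies in $[m_j,L]$, where $0<m_j\le L/4$. With the best $n$-dimensional coarse space, the worst-case number of fine steps for a constant-factor error reduction is $L/\sum_{j\le n}m_j/j^2$ rather than $L/m_{n+1}$, up to absolute constant factors in the count and in $n$.
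\end{abstract}

\section{Introduction}

A multilevel algorithm minimizes a function of $N$ variables by solving models with $n\ll N$ variables and using their solutions as corrections. The approach goes back to Nash \cite{Nash}, and it was placed in trust-region and line search frameworks in \cite{GST,WG}. Ho, Ko\v{c}vara and Parpas \cite{HKP} asked how the structure of a problem determines the convergence rate of such an algorithm. For their Newton-type method, NeMO, they proved a global rate that is no better than that of a single-level method, and a local composite estimate that involves the Lipschitz constant of the Hessian. They also described two ways to keep coarse corrections from stalling. One keeps a single coarse space and adds steps on the fine level. The other changes the coarse space at every iteration, for instance at random.

For quadratic objectives, their question has a spectral answer in both cases. The best fixed coarse space for gradient smoothing is spanned by the $n$ lowest eigenvectors, and the resulting rate depends on the next eigenvalue \cite{FVZ,XZ}. A random coarse space acts approximately like a ridge regularization whose parameter $\rho$ solves $\tr[H(H+\rho I)^{-1}]=n$, where $H$ is the Hessian \cite{DLLM,DR}. It therefore neutralizes the largest eigenvalues without computing them, a fact used by recent solvers for linear systems \cite{DNRY}.

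To our knowledge, the extensions of these results to other objectives all compare the Hessians at different points. Uniform rates for fixed hierarchies \cite{TX,CHW} measure convexity and smoothness in one common norm. The global spectral bounds for random subspaces in \cite{RK,MDK,MatSm} assume one matrix that dominates every Hessian. Other analyses of subspace and multilevel Newton methods are local, or use relative smoothness or a Lipschitz continuous Hessian \cite{RSN,SSCN,DR,TP,TV}. Doikov, Stich and Jaggi \cite{DSJ} work with pointwise eigenvalues, but they also control the variation of the Hessian.

These assumptions can be very costly. A smoothed maximum of two well-conditioned quadratics has at most one large eigenvalue at each point. Yet its Hessian varies arbitrarily fast as the smoothing is removed, and a matrix that dominates all its Hessians may need $N/2$ large eigenvalues (Section~\ref{sec:ex}).

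In this paper we constrain only the eigenvalues, separately at each point. The contributions are as follows.
\begin{itemize}
\item We prove that the implicit regularization of Gaussian coarse spaces holds globally for convex functions. If $n$ slightly exceeds $\sup_x\tr[\nabla^2f(x)(\nabla^2f(x)+\rho I)^{-1}]$, then with high probability one exact coarse correction reaches the value $\min_y\{f(y)+\frac\rho2\|y-x\|^2\}$. The threshold is sharp to leading order (Theorem~\ref{thm:main}).

\item Suppose that $f$ is $\mu$-strongly convex and that, at each point, all but the $r$ largest eigenvalues sum to at most $\tau$. For $n\ge16r+84$, we show that $O((1+\tau/(n\mu))\log(1/\varepsilon))$ exact Gaussian coarse corrections reduce the expected optimality gap by the factor $\varepsilon$. With acceleration, the count is $(N/n)\sqrt{1+\tau/(N\mu)}$ up to logarithms. The $r$ largest eigenvalues are unrestricted, and the results include nonsmooth finite minimax problems.

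\item We determine the price of keeping one coarse space when the fine steps are gradient steps of size $1/L$. If the $j$th smallest eigenvalue lies in $[m_j,L]$, the role of $m_{n+1}$ in the quadratic theory is taken by $\sum_{j\le n}m_j/(j(j+1))$. The upper bound is an existence result for a space that depends on $f$. For $m_j\le L/4$ and a constant-factor error reduction, a lower bound matches it up to absolute constants in the number of fine steps and in the dimension (Theorems~\ref{thm:up} and~\ref{thm:low}).
\end{itemize}

Our analysis of random spaces uses Gordon's escape theorem \cite{Gordon}. Gaussian widths and conic geometry were applied to random subspace optimization in \cite{LP,CMO}. Minimizing a convex loss over a Gaussian subspace is also the M-estimation problem of statistics, whose asymptotics are described by Moreau envelopes \cite{EK,TAH}. What we add is a nonasymptotic bound on the relevant width in terms of pointwise eigenvalues alone. Our upper bound for fixed spaces is related to the inequalities of Pukhov \cite{Pukhov} and Perelman \cite{Perelman} between inner and outer radii, and it borrows the classical device of a simplex of maximal volume.

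Section~\ref{sec:models} states the assumptions and the algorithms. Section~\ref{sec:random} treats Gaussian coarse spaces, and Section~\ref{sec:fixed} treats fixed ones. Examples are given in Section~\ref{sec:ex}, and Section~\ref{sec:end} discusses the limits of the results.

\section{Multilevel Models}\label{sec:models}

We first describe the spectral assumptions, then the two algorithms, and finally the proximal problem with which coarse corrections will be compared.

\subsection{Problem Formulation}

We consider
\[
\min_{x\in\R^N}f(x),
\]
where $f:\R^N\to\R$ is convex and has bounded sublevel sets. We fix a minimizer $x_\star$ and write $f_\star=f(x_\star)$. Norms are Euclidean, and $\log$ is the natural logarithm. When $f$ is $C^2$, the eigenvalues of $\nabla^2f(x)$ are denoted by $\lambda_1(x)\le\dots\le\lambda_N(x)$. The \emph{effective dimension} at scale $\rho>0$ is
\[
d_\rho(x)=\sum_{j=1}^N\frac{\lambda_j(x)}{\lambda_j(x)+\rho}.
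\]
Each result below names the assumption that it needs.

\begin{assumption}\label{as:d}
The function $f$ is $C^2$ and $d_\rho(x)\le d$ for all $x$, or $f$ is a uniform limit on $\R^N$ of convex functions with this property.
\end{assumption}

\begin{assumption}\label{as:tail}
The function $f$ is $C^2$ and $\lambda_1(x)+\dots+\lambda_{N-r}(x)\le\tau$ for all $x$, or $f$ is a uniform limit on $\R^N$ of convex functions with this property. Here $0\le r<N$ and $\tau>0$.
\end{assumption}

\begin{assumption}\label{as:low}
The function $f$ is $C^2$ and $m_j\le\lambda_j(x)\le L$ for all $x$ and $j$, where $0<m_1\le\dots\le m_N$.
\end{assumption}

Since $\lambda/(\lambda+\rho)\le\min\{1,\lambda/\rho\}$, Assumption~\ref{as:tail} implies Assumption~\ref{as:d} for every $\rho>0$, with
\begin{equation}\label{eq:tail}
d=r+\tau/\rho .
\end{equation}
None of the assumptions refers to eigenvectors.

\subsection{Two Multilevel Algorithms}

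A prolongation operator $P\in\R^{N\times n}$ defines the coarse space $\range(P)$. At a point $x$, the Galerkin coarse model and its optimal value are
\[
\phi_H(y)=f(x+Py),\qquad v(x,P)=\min_{y\in\R^n}\phi_H(y).
\]
The coarse step of NeMO, $-P[P^T\nabla^2f(x)P]^{-1}P^T\nabla f(x)$, is the prolonged Newton step for $\phi_H$. For smooth and strongly convex $f$, repeating it with a line search and the same $P$ is one way to solve the coarse model.

The first algorithm is the probabilistic approach of \cite[Section 2.2.2]{HKP}, with a Gaussian distribution in place of a finite list of operators. It takes no fine steps. A matrix is called Gaussian if its entries are independent standard normal variables.

\begin{alg}[Gaussian coarse spaces]\label{alg:random}
Choose $x_0$, a dimension $n\le N$ and an accuracy $\eta\in(0,1]$. For $k=0,1,\dots$, draw a new Gaussian $P_k\in\R^{N\times n}$ and find $x_{k+1}\in x_k+\range(P_k)$ with
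\[
f(x_k)-f(x_{k+1})\ge\eta\,\bigl(f(x_k)-v(x_k,P_k)\bigr).
\]
\end{alg}

We call one such iteration a \emph{coarse correction}, and we call it \emph{exact} if $\eta=1$.

\begin{alg}[Fixed coarse space]\label{alg:fixed}
Choose $x_0$, a matrix $P$ with orthonormal columns and $\kappa\in[0,1]$. Each iteration is of one of two types.
\begin{itemize}
\item A \emph{coarse step} moves to a point $x_{k+1}\in x_k+\range(P)$ with $f(x_{k+1})\le f(x_k)$.
\item A \emph{fine step} sets $x_{k+1}=x_k-\nabla f(x_k)/L$. It is allowed only if $\|P^T\nabla f(x_k)\|\le\kappa\|\nabla f(x_k)\|$.
\end{itemize}
\end{alg}

This includes the alternation of exact coarse corrections and gradient steps. It also includes NeMO with its relative switching test alone, when the fine step is steepest descent with stepsize $1/L$.

\subsection{Connection with the Proximal Point Method}

The optimal value of the proximal problem at $x$ is the Moreau envelope
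\[
F_\rho(x)=\min_y\Bigl\{f(y)+\frac\rho2\|y-x\|^2\Bigr\}.
\]
It is convex, and its gradient $\rho(x-\bar x)$ is $\rho$-Lipschitz, where $\bar x$ denotes the minimizing $y$. If $f$ is $C^2$, the inverse function theorem applied to $x=\bar x+\nabla f(\bar x)/\rho$ shows that $F_\rho$ is $C^2$, with
\begin{equation}\label{eq:hess}
\nabla^2F_\rho(x)=\rho H(H+\rho I)^{-1},\qquad H=\nabla^2f(\bar x).
\end{equation}
The right-hand side involves the Hessian of $f$ at a single point. For this reason pointwise information is enough in the next lemma. Throughout, $\xi$ is a standard normal vector in $\R^N$.

\begin{lemma}\label{lem:heat}
Under Assumption~\ref{as:d}, for all $x$ and $s>0$,
\[
\E F_\rho(x+s\xi)\le F_\rho(x)+\tfrac12 s^2\rho d .
\]
\end{lemma}

\begin{proof}
Suppose that $f$ is $C^2$ with $d_\rho\le d$. By \eqref{eq:hess}, $\nabla^2F_\rho$ is bounded and has trace at most $\rho d$. The heat equation gives
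\[
\E F_\rho(x+s\xi)-F_\rho(x)=\frac12\int_0^{s^2}\E\tr\nabla^2F_\rho(x+\sqrt t\,\xi)\,dt\le\tfrac12s^2\rho d .
\]
Uniform convergence of functions implies uniform convergence of their envelopes, so the inequality passes to uniform limits.
\end{proof}

We also need a standard estimate of the progress made by the proximal problem.

\begin{lemma}\label{lem:prox}
For all $x$ and $\theta\in[0,1]$,
\begin{equation}\label{eq:cvx}
F_\rho(x)-f_\star\le(1-\theta)(f(x)-f_\star)+\tfrac12\rho\theta^2\|x-x_\star\|^2 .
\end{equation}
If $f$ is $\mu$-strongly convex, then
\begin{equation}\label{eq:scvx}
F_\rho(x)-f_\star\le\frac{\rho}{\mu+\rho}\,(f(x)-f_\star).
\end{equation}
\end{lemma}

\begin{proof}
Taking $y=(1-\theta)x+\theta x_\star$ gives \eqref{eq:cvx}. Strong convexity lowers its right-hand side by $\frac12\mu\theta(1-\theta)\|x-x_\star\|^2$. For $\theta=\mu/(\mu+\rho)$ the two quadratic terms cancel.
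\end{proof}

\section{Convergence with Gaussian Coarse Spaces}\label{sec:random}

In this section we compare $v(x,P)$ with $F_\rho(x)$ and then derive convergence rates. The Gaussian width of a compact set $S\subset\R^N$ is $w(S)=\E\max_{u\in S}\ip{u}{\xi}$. We use two published results.

\emph{Gaussian concentration} \cite[Theorems 5.5 and 5.6, Section 2.5]{BLM}. If $Z$ is a $1$-Lipschitz function of a standard normal vector, then $\Pr(Z\le\E Z-t)\le e^{-t^2/2}$ for $t\ge0$. If $Z_1,\dots,Z_M$ are such functions, then
\begin{equation}\label{eq:max}
\E\max_iZ_i\le\max_i\E Z_i+\sqrt{2\log M}.
\end{equation}

\emph{Gordon's theorem} (\cite{Gordon}; see also \cite[Theorem 3.2]{CRPW}). If $S$ is a closed subset of the unit sphere and $P\in\R^{N\times n}$ is Gaussian, then $\E\min_{u\in S}\|P^Tu\|\ge b_n-w(S)$. Here $b_n\ge\sqrt{n-1}$ is the mean length of a standard normal vector in $\R^n$.

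The minimum in Gordon's theorem is a $1$-Lipschitz function of $P$. With $t_+=\max\{t,0\}$, the two results therefore give
\begin{equation}\label{eq:escape}
\Pr\bigl(P^Tu=0\text{ for some }u\in S\bigr)\le\exp\Bigl(-\tfrac12\bigl(\sqrt{n-1}-w(S)\bigr)_+^2\Bigr).
\end{equation}

\subsection{One Coarse Correction}

Fix a point $x$ that is not a minimizer, and define
\[
K=\bigl\{g\in\R^N:\ f(y)\ge F_\rho(x)+\ip{g}{y-x}\ \text{ for all }y\bigr\}.
\]
The first lemma shows that a coarse correction can fail only if the restriction operator $P^T$ annihilates a vector of $K$.

\begin{lemma}\label{lem:cert}
The set $K$ is nonempty, convex and compact, and $0\notin K$. If $v(x,P)\ge F_\rho(x)$, then $P^Tg=0$ for some $g\in K$.
\end{lemma}

\begin{proof}
The set is closed and convex. It contains $\partial f(x)$ because $f(x)\ge F_\rho(x)$, and it is bounded because $f$ is bounded on the unit ball around $x$. Since $x$ is not a minimizer, $\bar x\ne x$. Hence $f(\bar x)<F_\rho(x)$, and so $0\notin K$.

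The function $z\mapsto v(x+z,P)$ is finite and convex, and it is constant along $\range(P)$. Any subgradient $g$ of it at $0$ thus satisfies $P^Tg=0$ and
\[
f(x+z)\ge v(x+z,P)\ge v(x,P)+\ip{g}{z}\qquad\text{for all }z.
\]
If $v(x,P)\ge F_\rho(x)$, then $g\in K$.
\end{proof}

The next lemma turns the pointwise spectral bound into a bound on the width of $K$.

\begin{lemma}\label{lem:local}
Let Assumption~\ref{as:d} hold. If the set $K_a=\{g\in K:\|g\|\le a\}$ is nonempty, then $w(K_a)\le a\sqrt d$.
\end{lemma}

\begin{proof}
For $g\in K$ and any $z$,
\[
F_\rho(x+z)\ge F_\rho(x)+\min_y\Bigl\{\ip{g}{y-x}+\frac\rho2\|y-x-z\|^2\Bigr\}
=F_\rho(x)+\ip{g}{z}-\frac{\|g\|^2}{2\rho}.
\]
Set $z=s\xi$, maximize over $g\in K_a$ and take expectations. By Lemma~\ref{lem:heat},
\[
w(K_a)\le\frac{s\rho d}{2}+\frac{a^2}{2\rho s}.
\]
The infimum of the right-hand side over $s>0$ is $a\sqrt d$.
\end{proof}

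To apply \eqref{eq:escape} we must normalize the vectors in $K$. Their lengths can span many orders of magnitude when $f$ has very large eigenvalues. Convexity of $K$ lets us avoid any dependence on this range. Define
\[
\omega(d)=\min_{\ell=1,2,\dots}\Bigl(1+\frac1\ell\Bigr)\Bigl(\sqrt d+\sqrt{2\log(2\ell^2+2)}\Bigr).
\]
The choices $\ell=1$ and $\ell=\lceil\sqrt{d+1}\rceil$ give
\begin{equation}\label{eq:omega}
\omega(d)\le2\sqrt d+3.34,\qquad \omega(d)\le\sqrt d+O\bigl(\sqrt{\log(d+2)}\bigr).
\end{equation}

\begin{lemma}\label{lem:cone}
Under Assumption~\ref{as:d}, the set $S=\{g/\|g\|:g\in K\}$ satisfies $w(S)\le\omega(d)$.
\end{lemma}

\begin{proof}
Fix $\ell$. Let $g_0$ be the point of $K$ nearest to the origin, and let $a_0=\|g_0\|>0$. For $i=1,\dots,2\ell^2$, put
\[
a_i=\Bigl(1+\frac i\ell\Bigr)a_0,\qquad Z_i=\frac1{a_i}\max_{g\in K_{a_i}}\ip{g}{\xi}.
\]
Let $Z$ be the maximum of $0$, $-\ip{g_0}{\xi}/a_0$ and all the $Z_i$. These are $2\ell^2+2$ functions of $\xi$. Each is $1$-Lipschitz and, by Lemma~\ref{lem:local}, has mean at most $\sqrt d$. By \eqref{eq:max},
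\[
\E Z\le\sqrt d+\sqrt{2\log(2\ell^2+2)} .
\]
It remains to show that $\ip{g}{\xi}\le(1+1/\ell)\|g\|Z$ for every $g\in K$.

If $a_{i-1}\le\|g\|\le a_i$ for some $i$, then $\ip{g}{\xi}\le a_iZ\le(1+1/\ell)\|g\|Z$.

Otherwise $\|g\|>(1+2\ell)a_0$. Let $\theta=2\ell a_0/(\|g\|-a_0)\in(0,1)$. The point $g'=(1-\theta)g_0+\theta g$ belongs to $K$, and $\|g'\|\le(1+2\ell)a_0=a_{2\ell^2}$. Hence
\[
\theta\ip{g}{\xi}=\ip{g'}{\xi}-(1-\theta)\ip{g_0}{\xi}\le(2\ell+2)a_0Z .
\]
Dividing by $\theta$ gives $\ip{g}{\xi}\le(1+1/\ell)(\|g\|-a_0)Z$, which completes the proof.
\end{proof}

We can now state the main theorem. Put
\[
p(n,d)=1-\exp\Bigl(-\tfrac12\bigl(\sqrt{n-1}-\omega(d)\bigr)_+^2\Bigr).
\]

\begin{theorem}\label{thm:main}
Let $x$ be any point that is not a minimizer of $f$, and let $P\in\R^{N\times n}$ be Gaussian.
\begin{enumerate}
\item[(i)] Under Assumption~\ref{as:d},
\[
\Pr\bigl(v(x,P)<F_\rho(x)\bigr)\ge p(n,d).
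\]
\item[(ii)] If $n<N$, $f$ is $C^2$ and strongly convex, and $d_\rho(y)\ge\underline d$ for all $y$, then
\[
\Pr\bigl(v(x,P)>F_\rho(x)\bigr)\ge p(N-n,N-\underline d).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Lemma~\ref{lem:cert}, Lemma~\ref{lem:cone} and \eqref{eq:escape}.

For (ii), let $f^*$ be the convex conjugate of $f$, and put $\tilde f(g)=f^*(g)-\ip{x}{g}$. This function is convex and $C^2$ on $\R^N$, and its Hessians are the inverses of those of $f$. Its only minimizer is $\nabla f(x)\neq0$, so its sublevel sets are bounded. Since
\[
\frac{1/\lambda}{1/\lambda+1/\rho}=1-\frac{\lambda}{\lambda+\rho},
\]
its effective dimension at scale $1/\rho$ is at most $N-\underline d$. The conjugate of $F_\rho$ is $f^*+\|\cdot\|^2/(2\rho)$. Therefore the envelope of $\tilde f$ with parameter $1/\rho$ takes the value $-F_\rho(x)$ at the origin.

The null space of $P^T$ has the same distribution as the range of a Gaussian $N\times(N-n)$ matrix. Apply (i) to $\tilde f$ at the origin. With probability at least $p(N-n,N-\underline d)$, there is a vector $g$ with $P^Tg=0$ and $\tilde f(g)<-F_\rho(x)$. For this $g$ and every $y$,
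\[
f(x+Py)\ge\ip{g}{x+Py}-f^*(g)=-\tilde f(g)>F_\rho(x).\qedhere
\]
\end{proof}

By \eqref{eq:omega}, there is an absolute constant $C$ with the following two properties. If
\[
n\ge d+C\sqrt{(d+2)\log(d+2)},
\]
then the event in (i) has probability at least $1-1/(d+2)$. If
\[
n\le\underline d-C\sqrt{(N+2)\log(N+2)},
\]
then the event in (ii) has probability at least $1-1/(N+2)$. For a strongly convex quadratic we may take $\underline d=d$, so the theorem locates the transition for every spectrum, within these windows. Thus the coarse dimension needed for a quadratic is, up to the same windows, sufficient for every convex function with the same bound on the effective dimension.

The leading term $d$ is also sharp when $d$ is much smaller than $\sqrt N$. Take $f(x)=\frac\mu2\|x\|^2$ and $d=N\mu/(\mu+\rho)$. Then $F_\rho(x)=(1-d/N)f(x)$ and $v(x,P)=(1-B)f(x)$, where $B$ is a beta variable with mean $n/N$ and variance at most $2n/N^2$. For $n<d$, Chebyshev's inequality bounds the probability in (i) by $2n/(d-n)^2$.

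\subsection{The Global Rates}

We call iteration $k$ of Algorithm~\ref{alg:random} \emph{successful} if $v(x_k,P_k)\le F_\rho(x_k)$. This is automatic when $x_k$ is a minimizer. By Theorem~\ref{thm:main}, each iteration is successful with probability at least $p(n,d)$, conditionally on the past.

\begin{theorem}\label{thm:rate}
Let Assumption~\ref{as:d} hold, suppose that $p=p(n,d)>0$, and let $\{x_k\}$ be generated by Algorithm~\ref{alg:random} from any $x_0$.
\begin{enumerate}
\item[(i)] If $f$ is $\mu$-strongly convex, then
\[
\E f(x_k)-f_\star\le\Bigl(1-\frac{\eta p\mu}{\mu+\rho}\Bigr)^k(f(x_0)-f_\star).
\]
\item[(ii)] Let $\eta=1$ and $\mathcal R=\max\{\|x-x_\star\|:f(x)\le f(x_0)\}$. For each $k\ge1$, with probability at least $1-e^{-pk/8}$,
\[
f(x_k)-f_\star\le\frac{4\rho\mathcal R^2}{pk}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
No iteration increases $f$. By \eqref{eq:scvx}, a successful iteration removes at least the fraction $\eta\mu/(\mu+\rho)$ of the gap $f(x_k)-f_\star$. This proves (i).

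For (ii), use \eqref{eq:cvx} with $\theta=2/(j+1)$ at the $j$th success. By induction, the gap after $j\ge1$ successes is at most $2\rho\mathcal R^2/(j+1)$. The number of successes in $k$ iterations stochastically dominates a binomial variable with parameters $k$ and $p$. By Chernoff's bound, it exceeds $pk/2$ with probability at least $1-e^{-pk/8}$.
\end{proof}

\begin{corollary}\label{cor:tail}
Let Assumption~\ref{as:tail} hold, and let $16r+84\le n\le N$. With $\rho=16\tau/n$, each iteration of Algorithm~\ref{alg:random} is successful with conditional probability at least $1/2$. If $f$ is $\mu$-strongly convex and $\varepsilon\in(0,1)$, then $\E f(x_k)-f_\star\le\varepsilon(f(x_0)-f_\star)$ whenever
\[
k\ge\frac2\eta\Bigl(1+\frac{16\tau}{n\mu}\Bigr)\log\frac1\varepsilon .
\]
\end{corollary}

\begin{proof}
By \eqref{eq:tail} we may take $d=r+n/16$. Then \eqref{eq:omega} gives
\[
(\omega(d)+1.18)^2\le(2\sqrt d+4.52)^2\le8d+41\le n-1 .
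\]
Hence $p(n,d)\ge1-e^{-1.18^2/2}\ge1/2$, and Theorem~\ref{thm:rate} applies.
\end{proof}

Unlike a composite estimate, this bound has no quadratic term and no neighbourhood of validity. The $r$ largest eigenvalues do not appear in it, even inside a logarithm.

\subsection{The Accelerated Rate}

We now use coarse corrections to solve the subproblems of an accelerated proximal point method, following the pattern of \cite{Nesterov,LMH}. Let $f$ be $\mu$-strongly convex, and let $\varepsilon,\zeta\in(0,1)$. Set
\[
\beta=\mu+\frac\tau N,\qquad T=\Bigl\lceil19\sqrt{\beta/\mu}\Bigr\rceil,\qquad
M=\Bigl\lceil\log_2\frac1\varepsilon\Bigr\rceil,\qquad
J=\Bigl\lceil\frac{132N}{n}\log\frac{32NTM}{n\zeta}\Bigr\rceil .
\]
Set also $\alpha_t=(t+1)/(8\beta)$ and $A_t=t(t+1)/(16\beta)$. Then $A_{t+1}=A_t+\alpha_t$ and $A_{t+1}\ge4\beta\alpha_t^2$.

\begin{alg}[Accelerated variant]\label{alg:acc}
Perform $M$ rounds. The first starts at $x_0$, and each later round starts at the output of the previous one. In a round, let $y_0=z_0$ be its starting point, and do the following for $t=0,\dots,T-1$.
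\begin{enumerate}
\item Put $c_t=(A_ty_t+\alpha_tz_t)/A_{t+1}$ and $\Phi_t=f+\frac\beta2\|\cdot-c_t\|^2$.
\item Compute $J$ independent exact coarse corrections for $\Phi_t$, all at $c_t$, and keep the best. From that point, run $J$ exact iterations of Algorithm~\ref{alg:random} on $\Phi_t$. Call the result $y_{t+1}$.
\item Put $z_{t+1}=z_t-\alpha_t\beta(c_t-y_{t+1})$.
\end{enumerate}
The output of the round is $y_T$.
\end{alg}

\begin{theorem}\label{thm:acc}
Let $f$ be $\mu$-strongly convex and satisfy Assumption~\ref{as:tail}, and let $16r+84\le n\le N$. With probability at least $1-\zeta$, the output $x$ of Algorithm~\ref{alg:acc} satisfies $\|x-x_\star\|\le\varepsilon\|x_0-x_\star\|$. The number of exact coarse corrections is
\[
2JTM=O\Bigl(\frac Nn\sqrt{1+\frac{\tau}{N\mu}}\;\Bigl\lceil\log_2\frac1\varepsilon\Bigr\rceil\,\log\frac{NTM}{n\zeta}\Bigr).
\]
\end{theorem}

\begin{proof}
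We first analyze step 2. The function $\Phi_t$ is $\beta$-strongly convex, and it satisfies Assumption~\ref{as:tail} with $2N\beta$ in place of $\tau$. Corollary~\ref{cor:tail} thus applies to it with $\rho=32N\beta/n$. Let $\bar c_t$ be its minimizer.

With probability at least $1-2^{-J}$, one of the first $J$ corrections is successful. By \eqref{eq:cvx} with $\theta=1$, the gap of $\Phi_t$ is then at most $\frac\rho2\|c_t-\bar c_t\|^2$. By Hoeffding's inequality, with probability at least $1-e^{-J/8}$, at least $J/4$ of the next $J$ corrections are successful. By \eqref{eq:scvx}, each of these multiplies the gap by at most $1-n/(33N)$. When both events occur, strong convexity gives
\begin{equation}\label{eq:inner}
\|y_{t+1}-\bar c_t\|^2\le\frac{32N}{n}\,e^{-nJ/(132N)}\,\|c_t-\bar c_t\|^2\le\sigma^2\|c_t-\bar c_t\|^2,\qquad\sigma^2=\frac1T .
\end{equation}
The probability that \eqref{eq:inner} fails in some step of some round is at most $2TMe^{-J/8}\le\zeta$. Assume from now on that it always holds.

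Write $F=F_\beta$, $g=\nabla F(c_t)=\beta(c_t-\bar c_t)$ and $\hat g=\beta(c_t-y_{t+1})$. Then $\|\hat g-g\|\le\sigma\|g\|$. Smoothness and convexity of $F$ give
\begin{gather*}
F(y_{t+1})\le F(c_t)-\frac{1-\sigma^2}{2\beta}\|g\|^2,\\
A_{t+1}F(c_t)-A_tF(y_t)-\alpha_tf_\star\le\alpha_t\ip{g}{z_t-x_\star}.
\end{gather*}
For $E_t=A_t(F(y_t)-f_\star)+\frac12\|z_t-x_\star\|^2$, it follows that
\begin{align*}
E_{t+1}-E_t&\le\alpha_t\ip{g-\hat g}{z_t-x_\star}+\frac{\alpha_t^2}2\|\hat g\|^2-2\alpha_t^2(1-\sigma^2)\|g\|^2\\
&\le\frac{\sigma^2}2\|z_t-x_\star\|^2+\frac{\alpha_t^2\|g\|^2}2\bigl[1+(1+\sigma)^2-4(1-\sigma^2)\bigr].
\end{align*}
The bracket is negative because $\sigma\le1/3$. Hence $E_{t+1}\le(1+1/T)E_t$, and $E_T\le\frac e2\|y_0-x_\star\|^2$.

Since $\beta\ge\mu$, we have $F(y)-f_\star\ge\frac\mu4\|y-x_\star\|^2$ for all $y$. Therefore
\[
\|y_T-x_\star\|^2\le\frac{32e\beta}{\mu T^2}\|y_0-x_\star\|^2\le\frac14\|y_0-x_\star\|^2 .
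\]
Each round at least halves the distance to $x_\star$, which proves the theorem.
\end{proof}

The quantity $\tau/(N\mu)$ is an averaged condition number from which the $r$ largest eigenvalues have been removed. For linear systems, accelerated bounds in terms of such a quantity were obtained in \cite{DNRY}.

\section{Convergence with a Fixed Coarse Space}\label{sec:fixed}

We turn to Algorithm~\ref{alg:fixed} under Assumption~\ref{as:low}. For a quadratic, the $n$ lowest eigenvectors and exact coarse corrections give a constant-factor error reduction in $O(L/m_{n+1})$ fine steps. We show that for general $f$ the relevant quantity is instead
\[
Q_n=\sum_{j=1}^n\frac{m_j}{j(j+1)} .
\]

\subsection{Analysis}

We begin by showing that $f$ must vary substantially over any large simplex. A \emph{height} of a simplex is the distance from a vertex to the affine hull of the other vertices.

\begin{lemma}\label{lem:simplex}
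Let Assumption~\ref{as:low} hold. Consider a simplex with vertices $u_0,\dots,u_{2n}$ and barycentre $c$, all of whose heights are at least $h>0$. Then
\[
\max_if(u_i)-f(c)\ge\tfrac3{16}h^2Q_n .
\]
\end{lemma}

\begin{proof}
Let $\gamma_0,\dots,\gamma_{2n}$ be the barycentric coordinates, and let $\psi=\sum_i\gamma_i^2$. The gradient of each $\gamma_i$ in the affine hull of the simplex has length at most $1/h$. On a $j$-dimensional face, all but $j+1$ coordinates vanish. So the Laplacian of $\psi$ along that face is at most $2(j+1)/h^2$. By Ky Fan's principle, the Laplacian of $f$ along the face is at least $s_j=m_1+\dots+m_j$. Hence $f-\theta_j\psi$ is subharmonic on every $j$-dimensional face, where
\[
\theta_j=\frac{h^2s_j}{2(j+1)} .
\]
The sequence $\theta_j$ is nondecreasing, because $s_j/j$ and $j/(j+1)$ are.

Put $c_{2n}=c$. Given $c_j$ in a $j$-dimensional face, the maximum principle provides a point $c_{j-1}$ in a $(j-1)$-dimensional face such that
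\[
f(c_{j-1})-f(c_j)\ge\theta_j\bigl(\psi(c_{j-1})-\psi(c_j)\bigr).
\]
The last point $c_0$ is a vertex. Write $\psi(c_j)=1/(j+1)+\delta_j$. Then $\delta_j\ge0$ by the Cauchy--Schwarz inequality, and $\delta_0=\delta_{2n}=0$. Summing over $j$ gives
\[
f(c_0)-f(c)\ge\sum_{j=1}^{2n}\frac{\theta_j}{j(j+1)}+\sum_{j=1}^{2n-1}(\theta_{j+1}-\theta_j)\delta_j
\ge\frac{h^2}2\sum_{i=1}^nm_i\sum_{j=i}^{2n}\frac1{j(j+1)(j+2)} .
\]
For $i\le n$, the inner sum equals
\[
\frac12\Bigl[\frac1{i(i+1)}-\frac1{(2n+1)(2n+2)}\Bigr]\ge\frac{3}{8\,i(i+1)} .\qedhere
\]
\end{proof}

It follows that each sublevel set lies close to a space of low dimension.

\begin{lemma}\label{lem:width}
Let Assumption~\ref{as:low} hold, let $2n\le N$, and let $\Delta>0$. There is a subspace $V$ of dimension at most $2n$ such that
\[
\dist(x-x_\star,V)^2\le\frac{16\Delta}{3Q_n}\qquad\text{whenever }f(x)-f_\star\le\Delta .
\]
\end{lemma}

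\begin{proof}
The sublevel set is compact and has nonempty interior. Among the $2n$-dimensional simplices with vertices in it, choose one of maximal volume. Let $h$ be its smallest height, attained at the vertex $u_0$. Lemma~\ref{lem:simplex} gives $\frac3{16}h^2Q_n\le\Delta$.

Every point of the sublevel set is within distance $h$ of the affine hull of $u_1,\dots,u_{2n}$. Otherwise it could replace $u_0$ and increase the volume. We take for $V$ the span of $u_1-x_\star,\dots,u_{2n}-x_\star$.
\end{proof}

\subsection{Convergence}

\begin{theorem}\label{thm:up}
Let Assumption~\ref{as:low} hold, and let $2n\le N$, $\Delta>0$ and $\varepsilon\in(0,1)$. There is a matrix $P$, depending on $f$, $n$, $\Delta$ and $\varepsilon$, with at most $2n\lceil\log_2(1/\varepsilon)\rceil$ orthonormal columns and the following property. If $\kappa^2\le m_1/(5Q_n)$ and $f(x_0)-f_\star\le\Delta$, then Algorithm~\ref{alg:fixed} takes at most
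\[
\Bigl\lceil\frac{32L}{Q_n}\log\frac1\varepsilon\Bigr\rceil
\]
fine steps at points with $f(x_k)-f_\star>\varepsilon\Delta$.
\end{theorem}

\begin{proof}
Let $\range(P)$ be the sum of the spaces given by Lemma~\ref{lem:width} for the levels $2^{-i}\Delta$, where $0\le i<\lceil\log_2(1/\varepsilon)\rceil$. Suppose that a fine step is taken at a point $x$ whose gap $G=f(x)-f_\star$ lies in $(\varepsilon\Delta,\Delta]$. One of the levels lies in $[G,2G)$. Together with strong convexity, this gives
\[
\dist(x-x_\star,\range(P))^2\le\frac{32G}{3Q_n},\qquad\|x-x_\star\|^2\le\frac{2G}{m_1}.
\]
Put $g=\nabla f(x)$, and split $x-x_\star$ into its components in $\range(P)$ and orthogonal to it. Since $\|P^Tg\|\le\kappa\|g\|$,
\[
G\le\ip{g}{x-x_\star}\le\|g\|\Bigl(\sqrt{\frac{32G}{3Q_n}}+\kappa\sqrt{\frac{2G}{m_1}}\Bigr)\le4\|g\|\sqrt{\frac G{Q_n}} .
\]
The fine step therefore lowers $f$ by at least $\|g\|^2/(2L)\ge Q_nG/(32L)$. Coarse steps do not increase $f$, and the bound follows.
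\end{proof}

\subsection{The Lower Bound}

The next theorem shows that $Q_n$ is the correct quantity. The function is chosen first, so the coarse space may depend on it in any way.

\begin{theorem}\label{thm:low}
Let $8n\le N$ and $0<m_1\le\dots\le m_N\le L/4$. There are a function $f$ satisfying Assumption~\ref{as:low} and a number $\Delta>0$ with the following property. For every $P$ with at most $n$ columns, there is a point $x_0$ with $f(x_0)-f_\star\le\Delta$ from which Algorithm~\ref{alg:fixed} needs at least
\[
\frac{L}{800\,Q_{8n}}
\]
fine steps to reach $f(x_k)-f_\star\le\Delta/32$. This holds for every $\kappa$ and every choice of coarse steps.
\end{theorem}

\begin{proof}
\emph{A piecewise quadratic function.} For $z\in\R^{2n}$, let $z^\downarrow$ be the vector of the absolute values of its entries, in nonincreasing order. Let $\Pi_i$ be the orthogonal projector that replaces the first $i$ entries of a vector by their mean.

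The number $\|\Pi_iz^\downarrow\|$ is the maximum of $\ip{y}{z}$ over all $y$ with $\|y\|\le1$ and $\Pi_iy^\downarrow=y^\downarrow$. Indeed, for such $y$ the rearrangement inequality gives
\[
\ip{y}{z}\le\ip{y^\downarrow}{z^\downarrow}=\ip{y^\downarrow}{\Pi_iz^\downarrow}\le\|\Pi_iz^\downarrow\|.
\]
Equality is attained because $\Pi_iz^\downarrow$ is itself nonnegative and nonincreasing. Hence $z\mapsto\|\Pi_iz^\downarrow\|$ is convex.

Put $a_0=0$ and $a_i=4m_{2i}$ for $1\le i\le2n$, and define
\[
u(z)=\frac12\sum_{i=1}^{2n}(a_i-a_{i-1})\|\Pi_iz^\downarrow\|^2,\qquad q=\sum_{i=1}^{2n}\frac{a_i-a_{i-1}}{i}.
\]
Then $u$ is convex and $0<q\le a_{2n}\le L$. We have $\|\Pi_iz^\downarrow\|^2\ge\|z\|^2/i$, with equality at the coordinate vectors $e_j$. Thus
\begin{equation}\label{eq:u}
u(z)\ge\frac q2\|z\|^2,\qquad u(e_j)=\frac q2 .
\end{equation}

The points whose entries have distinct nonzero absolute values form an open set of full measure. On this set, $\nabla^2u$ is conjugate to $\sum_i(a_i-a_{i-1})\Pi_i$ by a signed permutation. The kernels of the $\Pi_i$ are nested and have dimensions $i-1$. So the eigenvalues of this matrix are $a_1,\dots,a_{2n}$.

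\emph{Smoothing.} Let $\tilde u$ be the convolution of $u$ with a smooth, even probability density of compact support. By Jensen's inequality, $\tilde u\ge u$. We take the support so small that $\tilde u(0)<q/32$ and $\tilde u(e_j)\le q$ for all $j$.

The distributional Hessian of a convex function is a positive semidefinite measure. Hence $\nabla^2\tilde u(z)$ dominates an average of matrices with eigenvalues $a_1,\dots,a_{2n}$. The sum of the $j$ smallest eigenvalues is a concave and monotone function of a symmetric matrix. The $j$th smallest eigenvalue of $\nabla^2\tilde u(z)$ is therefore at least
\[
\frac{a_1+\dots+a_j}{j}\ge\frac{a_{\lceil j/2\rceil}}2\ge2m_j .
\]

Let $U$ be the Moreau envelope of $\tilde u$ with parameter $L$, and define
\[
f(z,z')=U(z)+\frac L2\|z'\|^2,\qquad(z,z')\in\R^{2n}\times\R^{N-2n}.
\]
By \eqref{eq:hess}, the $j$th smallest eigenvalue of $\nabla^2U$ lies between $2m_jL/(2m_j+L)\ge m_j$ and $L$. So $f$ satisfies Assumption~\ref{as:low}.

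From \eqref{eq:u}, $q\le L$ and $U\le\tilde u$, we obtain
\[
f(x)\ge\frac q4\|x\|^2,\qquad0\le f_\star<\frac q{32},\qquad f(e_j)\le q\quad(j\le2n).
\]
Set $\Delta=q$. Then $f(x)-f_\star\le\Delta/32$ implies $\|x\|<1/2$.

\emph{Counting fine steps.} Since $\sum_{j\le2n}\|P^Te_j\|^2\le n$, some $e_j$ with $j\le 2n$ has distance at least $1/\sqrt2$ from $\range(P)$. Take it as $x_0$. Coarse steps do not change the distance from $\range(P)$. To reach the target, the fine steps must therefore have total length at least $1/\sqrt2-1/2>1/5$.

A fine step of length $l$ lowers $f$ by at least $Ll^2/2$, so the squared lengths sum to at most $2q/L$. By the Cauchy--Schwarz inequality, there are at least $L/(50q)$ fine steps. Finally, since the $m_j$ are nondecreasing,
\[
q=\sum_{i=1}^{2n-1}\frac{4m_{2i}}{i(i+1)}+\frac{4m_{4n}}{2n}
\le8\sum_{j=2}^{4n-1}\frac{m_j}{j(j+1)}+16\sum_{j=4n}^{8n-1}\frac{m_j}{j(j+1)}\le16\,Q_{8n}.\qedhere
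\]
\end{proof}

For $\varepsilon=1/32$, Theorem~\ref{thm:up} gives a space of dimension at most $10n$ and at most $\lceil111L/Q_n\rceil$ fine steps. The two theorems thus agree up to absolute constants in the count and in the dimension.

\section{Examples}\label{sec:ex}

\subsection{Finite Minimax Problems}

Let $f=\max\{\psi_0,\dots,\psi_r\}$, where each $\psi_i$ is $C^2$ and $\mu$-strongly convex, and $\tr\nabla^2\psi_i\le\tau$. The functions $f_\nu=\nu\log\sum_ie^{\psi_i/\nu}$ converge uniformly to $f$ as $\nu\downarrow0$. With weights $\pi_i$ proportional to $e^{\psi_i/\nu}$ and summing to one,
\[
\nabla^2f_\nu=\sum_i\pi_i\nabla^2\psi_i+\frac1\nu\sum_i\pi_i(\nabla\psi_i-\nabla f_\nu)(\nabla\psi_i-\nabla f_\nu)^T .
\]
The first sum has trace at most $\tau$, and the second has rank at most $r$. Hence $f$ and every $f_\nu$ satisfy Assumption~\ref{as:tail}. For $n\ge16r+84$, Algorithm~\ref{alg:random} converges linearly on the nonsmooth function $f$, with the rate in Corollary~\ref{cor:tail}.

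An analysis through a dominating matrix does not give this conclusion. Let $x=(y,z)$ with $y,z\in\R^{N/2}$, and take $\psi_0=\|y\|^2+2\|z\|^2$ and $\psi_1=2\|y\|^2+\|z\|^2$. Here $r=1$, $\mu=2$ and $\tau=3N$. For $n\ge100$, $O((N/n)\log(1/\varepsilon))$ exact coarse corrections suffice, uniformly in $\nu$.

Now suppose that $B\succeq\nabla^2f_\nu$ on the unit ball. Evaluating at points with $\|y\|=\|z\|$ shows that $B\succeq bb^T/\nu$ for every unit vector $b$ whose two halves have equal length. Equivalently, $b^TB^{-1}b\le\nu$. Averaging over such $b$ gives $\tr B^{-1}\le N\nu$. So at least half of the eigenvalues of $B$ are $1/(2\nu)$ or larger.

\subsection{Spectra of Multigrid Type}

Suppose that at most $r\ge1$ eigenvalues are small at each point, so that $m_j=\mu$ for $j\le r$ and $m_j=L/4\ge\mu$ for $j>r$. A quadratic then needs $O(1)$ fine steps per constant-factor reduction, with a coarse space of dimension $r$. For general $f$, $Q_n$ is of order $\mu+L/r$ for all $n\ge2r$. By Theorem~\ref{thm:low}, $\Omega(\min\{r,L/\mu\})$ fine steps can be necessary even with a coarse space of dimension $\lfloor N/8\rfloor$.

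Next take $m_j=j^{2/D}$ and $L=4N^{2/D}$, which is the eigenvalue growth of a discrete Laplacian in $D$ space dimensions. The table gives the order of the number of fine steps for a reduction by the factor $32$, with the best coarse space of dimension $n$, where $10\le n\le N/8$.
\begin{center}
\begin{tabular}{cccc}
\hline
$D$ & gradient descent & quadratic $f$ & worst convex $f$\\
 & (upper bound) & (upper bound) & (Theorems~\ref{thm:up} and~\ref{thm:low})\\
\hline
$1$ & $N^2$ & $(N/n)^2$ & $N^2/n$\\
$2$ & $N$ & $N/n$ & $N/\log n$\\
$\ge3$ & $N^{2/D}$ & $(N/n)^{2/D}$ & $N^{2/D}$\\
\hline
\end{tabular}
\end{center}
The hard functions are not constructed from differential equations, so there is no conflict with the mesh-independent rates in \cite{TX,CHW}. The table shows that, for nonlinear problems, those rates cannot be deduced from this eigenvalue growth alone.

\section{Comments and Perspectives}\label{sec:end}

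We have related the convergence of the two multilevel strategies in \cite{HKP} to the pointwise spectrum of the Hessian. Gaussian coarse spaces obey the law known for quadratics, globally and for all convex functions that satisfy the spectral bound. Fixed coarse spaces obey a weaker law in the worst case, and we have determined it up to constants.

The bounds of Section~\ref{sec:random} count coarse corrections, not arithmetic operations. Each correction is a convex problem in $n$ variables with a dense prolongation operator. The number of Newton-type steps needed to solve it may depend on the largest eigenvalues and on the variation of the Hessian, and we do not claim the same rates for one Newton-type step per coarse space. Lemma~\ref{lem:cone} does not involve the distribution of $P$, so it is a natural starting point for sparse or structured operators.

Theorem~\ref{thm:up}, like the optimal coarse space of linear multigrid theory, describes what is achievable and does not provide a cheap construction. We have not determined whether its factor $\log(1/\varepsilon)$ in the dimension is necessary.

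\end{document}
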